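# CAN RELEARNING SUPPRESS? DIFFICULTY WEIGHTS STEER DEEP NETWORKS TO ANY CLASSIFIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier that relies on a spurious cue can be corrected by suppressing the cue or by relearning with new example weights. Relearning appears more limited, because a nonnegative weight only rewards agreement with the observed label. We show that this limitation disappears when the features are trainable and do not yet separate the training set. In any smooth architecture with a linear head, an arbitrarily small oscillation around difficulty weights reproduces updates that seem to require negative weights, including adversarial removal of context. For tanh networks of any depth, we determine what such weights can reach. With input dimension $d$ and last hidden width $m$, any $2(d+m+2)$ generic examples suffice to approach every feature map connected to the initial one through non-separating maps. This sample size is optimal up to a factor of four and does not depend on the number of parameters. In particular, for $d\ge7$, reweighting $2d+8$ examples can teach a sufficiently wide network any classifier to any accuracy. In a Gaussian model with no minority training examples, representation relearning approaches optimal worst-group accuracy, while head relearning cannot exceed chance.

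## 1 INTRODUCTION

A model can perform well on average and still fail on an identifiable part of the population. A common cause is a shortcut: a cue that accompanies the label in the training data without determining it (Geirhos et al., 2020). A bird classifier that has learned to recognize water, for instance, fails on waterbirds photographed on land. Such failures are measured by worst-group accuracy (WGA), the smallest accuracy over the combinations of label and context (Sagawa et al., 2020).

Two kinds of correction are widely used. *Relearning* keeps the task loss and changes how much each example counts. GroupDRO and DFR choose the weights from group annotations (Sagawa et al., 2020; Kirichenko et al., 2023), while JTT and AFR favor examples that a reference model finds difficult (Liu et al., 2021; Qiu et al., 2023). *Suppression* acts on the cue itself, through projection or an adversarial penalty (Ganin et al., 2016; Ravfogel et al., 2020; Belrose et al., 2023). GEAR fits both corrections and selects between them on validation data (Anonymous, 2027). Its authors prove that, with frozen Gaussian features, either of their two corrections can beat the other. Their analysis excludes representation relearning, in which the feature extractor is also trained, although GEAR selects this option on two of its six benchmarks.

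What can example weights achieve when the features move? Most existing evidence suggests that their reach is limited. The effect of fixed importance weights fades during training (Byrd & Lipton, 2019). For linear models and networks in the kernel regime, a broad family of adaptive weights gives nearly the same predictor as unweighted training (Zhai et al., 2023). Sharp positive guarantees are available for weighted linear interpolators, and they depend on the number of minority examples (Lai & Muthukumar, 2024). When those examples are absent, last-layer reweighting can perform poorly (Le et al., 2026).

Other work indicates that training can be steered. Iterative machine teaching selects examples to guide linear learners (Liu et al., 2017). Data-ordering attacks implant backdoors by finding clean batches whose gradients resemble poisoned ones (Shumailov et al., 2021). Specially constructed networks can emulate general learning algorithms (Abbe et al., 2021). Marcotte et al. (2023) use the Lie algebra generated by gradient fields to identify quantities conserved across all datasets. These results do not determine what an ordinary deep network can reach using nonnegative weights on one fixed training set.

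We show that it can reach essentially any classifier, provided a linear probe on its initial features cannot fit the training labels. The mechanism is that the feature gradient is linear in the head. Reversing the head reverses what an example teaches the features, just as reversing its label would. The probe's errors supply positive weights under which the head stands still, and small changes to those weights move it in any direction.

The paper makes three contributions:

- We give an explicit weighting rule that makes task training imitate signed feature updates in any smooth architecture. The weights remain arbitrarily close to the difficulty weights of a linear reference.
- We characterize the feature maps that this rule can approach in tanh networks of arbitrary depth. The required sample size is linear in the input dimension and last hidden width. Universal approximation by reweighting a fixed training set follows.
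- We give one Gaussian problem on which relearning approaches optimal WGA from a random initialization, but fails with frozen inputs or with features already committed to the shortcut.

These results concern the power of the correction: the weights are computed from the desired update or target. Section 2 constructs the weights, Section 3 states the main theorem, and Section 4 compares the corrections. Section 5 discusses scope. All proofs are in the appendices.

## 2 Difficulty Weights Free the Features

The construction first finds weights that hold the head still. It then makes the head and the weights oscillate in phase, so that the features drift in a prescribed direction.

**Model and training dynamics.** Fix examples $(x_i,y_i)\in\mathbb R^d\times\{-1,+1\}$, $i=1,\dots,n$. The score is $f(x)=a^\top h_\phi(x)$, with head $a\in\mathbb R^m$ and features that are twice continuously differentiable in $\phi\in\mathbb R^q$. The prediction $\widehat y_f(x)$ is $+1$ if $f(x)>0$ and $-1$ otherwise. Let $\ell(t)=\log(1+e^{-t})$.

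A *schedule* is a piecewise continuous function $\omega(t)$ on a finite time interval, with $\omega_i(t)\ge0$ and $\sum_i\omega_i(t)=1$. Representation relearning starts with a zero head and follows

$$
\frac{d}{dt}(a,\phi)=-\nabla_{a,\phi}\sum_{i=1}^n\omega_i(t)\,\ell\big(y_if(x_i)\big),\qquad (a,\phi)(0)=(0,\phi_0). \tag{1}
$$

All parameters train together. The schedule is the only quantity we choose.

### 2.1 Step 1: Balance the head with reference errors.

Let $H_\phi$ be the $n\times m$ matrix with rows $y_ih_\phi(x_i)^\top$, so that $H_\phi a$ is the vector of margins. The set of *non-separating* feature maps is

$$
\mathcal U=\{\phi:\ \text{for every } a\ne0,\ H_\phi a \text{ has a negative entry}\}. \tag{2}
$$

This condition concerns the current features only. The network may have enough capacity to fit the labels, and the inputs may be linearly separable.

For $\phi\in\mathcal U$, let the reference classifier be the unregularized logistic probe on $h_\phi$. It exists and is unique (Albert & Anderson, 1984). Write $p_i^{\rm ref}$ for the probability it assigns to $y_i$, and $e_i^{\rm ref}(\phi)=1-p_i^{\rm ref}>0$ for its soft error. Its first-order condition is

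$$
H_\phi^\top e^{\rm ref}(\phi)=0. \tag{3}
$$

Weighting examples by their difficulty therefore produces no gradient at the zero head. Equation (3) is also the balance property of overlap weights in causal inference (Li et al., 2018).

We call a schedule *$\delta$-guided* if its trajectory remains in $\mathcal U$ and, for all $i$ and $t$,

$$
(1-\delta)\frac{e_i^{\rm ref}(\phi(t))}{\sum_k e_k^{\rm ref}(\phi(t))}\ \le\ \omega_i(t)\ \le\ (1+\delta)\frac{e_i^{\rm ref}(\phi(t))}{\sum_k e_k^{\rm ref}(\phi(t))}. \tag{4}
$$

Unlike the fixed references in AFR and GEAR, this reference is refitted as the features change.

### 2.2 Step 2: Oscillate the head and the weights together.

For $C\in\mathbb R^{n\times m}$, define $G_\phi(C)=\nabla_\phi\langle C,H_\phi\rangle$, with $C$ held fixed. Absorbing the loss derivatives and the speed of training into a nonnegative vector $u$ turns Eq. (1) into

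$$
a'=H_\phi^\top u,\qquad \phi'=G_\phi(ua^\top). \tag{5}
$$

Put $R_\phi=H_\phi(H_\phi^\top H_\phi)^{-1}$ and $\Pi_\phi=I-R_\phi H_\phi^\top$. Define $\rho(\tau)\in\mathbb R^m$ by $\rho_j(\tau)=\sqrt2\sin(2\pi j\tau)$. Over one period, $\rho$ has mean zero and $\rho\rho^\top$ has mean $I$. Given signed coefficients $C(s)$, a large constant $\Lambda$, and a large integer $N$, we use

$$
u=N\big\{\Lambda\,e^{\rm ref}(\phi)+\Pi_\phi C(s)\rho(Ns)\big\}+R_\phi\,\rho'(Ns). \tag{6}
$$

The first term keeps every weight positive, and its effect on the features averages to zero. The last term forces $a(s)=\rho(Ns)/N$. The middle term oscillates with the head and leaves the average drift $G_\phi(\Pi_\phi C)$. Steering by sinusoids is a classical technique in nonlinear control (Murray & Sastry, 1993). Equation (3) makes it available with positive weights.

### 2.3 Step 3: Follow a prescribed feature path.

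A continuous path $\bar\phi:[0,1]\to\mathcal U$ is *admissible* if, for some piecewise continuously differentiable $C(s)$,

$$
\bar\phi'(s)=G_{\bar\phi(s)}(C(s)),\qquad H_{\bar\phi(s)}^\top C(s)=0. \tag{7}
$$

The entries of $C$ may have either sign.

**Theorem 2.1 (Positive weights reproduce signed updates).** *Let $\bar\phi$ be an admissible path from $\phi_0$, let $a_\star\in\mathbb R^m$, and let $\delta>0$. For every sufficiently large integer $N$, there is a $\delta$-guided schedule of duration $O(N)$ that ends with head $a_\star/N$ and features $\bar\phi(1)+O(1/N)$. After a change of time, its features follow the whole path within $O(1/N)$.*

**Corollary 2.2 (Relearning reproduces suppression).** *Let $\mathcal J$ be a twice continuously differentiable function of rank-$m$ matrices that depends only on their column space. Every finite segment of gradient flow on $\mathcal J(H_\phi)$ that remains in $\mathcal U$ can be followed to any accuracy by a $\delta$-guided schedule, for every $\delta>0$.*

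For any targets $z\in\mathbb R^n$, the probe error $\mathrm{err}_z(\phi)=\min_a\sum_i(z_i-a^\top h_\phi(x_i))^2$ is such an objective. So is $\mathrm{err}_y-\lambda\,\mathrm{err}_z$. When $z$ records context or difficulty ranks, this objective trains the features to retain the label while hiding $z$ from the best linear adversary. The corollary obtains the same feature trajectory from task cross-entropy alone.

**Single-example updates.** Any schedule can be approximated by ordinary SGD that draws one example per step from $\omega(t)$ and uses a small constant step size (Appendix A.2). Every classifier approached in this paper can therefore also be approached by choosing only the sequence of training examples, with repetitions allowed.

## 3 What Relearning Can Reach

Theorem 2.1 applies to any smooth architecture, but it requires an admissible path. We now determine where such paths lead in fully connected networks:

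$$
h^0=x,\qquad p^l=W_lh^{l-1}+b_l,\qquad h^l=\tanh(p^l)\in\mathbb R^{m_l},\qquad l=1,\dots,L. \tag{8}
$$

Here $\phi=(W_l,b_l)_{l\le L}$, $h_\phi=h^L$, and $m=m_L$. The depth $L\ge1$, the input dimension $d\ge2$, and the widths $m_l\ge2$ are arbitrary.

**Theorem 3.1 (Reach of representation relearning).** *Let $n\ge2(d+m+2)$. For Lebesgue-almost every $(x_1,\dots,x_n,\phi_0)$, the following statements hold for every labeling under which $\phi_0\in\mathcal U$.*

*(a) Let $\phi_\star$ lie in the connected component of $\mathcal U$ containing $\phi_0$, and let $a_\star\ne0$. For all $\delta,\varepsilon>0$, some $\delta$-guided schedule ends with $\|\phi-\phi_\star\|\le\varepsilon$ and with a head that is a positive multiple of $a_\star$.*

*(b) If $d\ge4m-1$ and each class has at least $5m$ examples, then $\mathcal U$ is connected. Part (a) then applies to every non-separating feature map.*

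*(c) Under the conditions of (b), let $g$ be a tanh network with hidden widths $m_1-1,\dots,m_{L-1}-1$ and an affine output. For $L=1$, let $g$ be affine. Suppose $g$ has at least one positive and one negative training margin. For every $\delta>0$ and every compact set on which $g$ does not vanish, some $\delta$-guided schedule produces a classifier that equals $\operatorname{sign}g$ on that set.*

A guided trajectory cannot leave its component of $\mathcal U$. Part (a) therefore identifies the closure of the reachable feature maps exactly. The labels determine $\mathcal U$ and place no further restriction on the outcome.

The sample size in (a) is optimal up to a factor of four. The rows of $(W_1,b_1)$ move only in the span of the vectors $(x_i,1)$, so $n\ge d+1$ is necessary. The set $\mathcal U$ is empty unless $n\ge m+1$. Neither the depth nor the other widths enter the bound, so the network can grow while the training set stays fixed.

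**Corollary 3.2 (Any classifier from a fixed training set).** *Let $d\ge7$ and $n\ge2d+8$, and take $L=2$ and $m=2$. For almost every choice of inputs and every labeling with at least ten examples per class, the following holds. Let $c:\mathbb R^d\to\{-1,+1\}$ be measurable, let $Q$ be a probability distribution with a density, and let $\delta,\varepsilon>0$. For all sufficiently large $m_1$, the open set $\mathcal U$ is nonempty, and from almost every $\phi_0\in\mathcal U$ some $\delta$-guided schedule gives*

$$
Q\{x:\widehat y_f(x)\ne c(x)\}\le\varepsilon .
$$

*In particular, for any finite family of groups with densities, relearning can approach the best WGA among all measurable classifiers.*

The training set need not contain examples from those groups. The information about the target is carried by the schedule.

**Why so few examples suffice.** The admissible velocities at one point span at most $m(n-m)$ dimensions, which can be far smaller than $q$. A desired parameter update therefore cannot usually be matched directly. Alternating admissible motions produces additional directions, given by their Lie brackets. We show that these fill the parameter space. The main step is that, along a suitable trajectory, all activations of one generic input are algebraically independent functions of time, even over the field generated by the trajectory. We derive this from Ax's theorem on exponentials. Related independence properties, as functions of the input, underlie identifiability results for tanh networks (Fefferman, 1994; Vlačić & Bölcskei, 2021).

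## 4 When Relearning Can Replace Suppression

Theorem 3.1 requires trainable features and a non-separating start. We now show that neither requirement can be dropped, using the isotropic case of the additive Gaussian model studied by Anonymous (2027).

Let $X=Y\mu+E\nu+\zeta$, where $Y,E\in\{-1,+1\}$ are the label and context, $\mu\perp\nu$, and $\zeta\sim\mathcal N(0,I_d)$ is independent noise. The groups are the four values of $(Y,E)$. Put $\gamma=\|\mu\|$, and let $\Phi$ be the standard normal distribution function. Two groups with the same context differ by a shift of $2\mu$, so no classifier has WGA above $\Phi(\gamma)$. The fully suppressed score $\mu^\top x$ attains this value.

**Theorem 4.1 (Three outcomes on one training set).** *Fix $\gamma>0$ and the widths in Eq. (8), and let $\|\nu\|=d^{1/3}$. Draw $n=3d$ independent training examples with $Y$ uniform and $E=Y$. With probability tending to one as $d\to\infty$, the following hold.*

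*(a) Draw $\phi_0$ independently, with independent centered Gaussian entries that have a common positive variance within each weight matrix and bias vector. For all $\delta,\varepsilon>0$, some $\delta$-guided schedule attains WGA at least $\Phi(\gamma)-\varepsilon$.*

*(b) Every affine classifier whose slope is a nonnegative combination of the vectors $y_ix_i$ has WGA at most $1/2$.*

*(c) There is a nonempty open set of separating initializations $\phi_0$ from which every schedule, guided or not, has WGA at most $1/2$ at all times.*

Part (b) covers every linear head on $x$ trained from zero with nonnegative weights. It also covers refits anchored to such a head, as in GEAR's head relearning. The failure persists even if the weights are chosen with full knowledge of $\mu$ and $\nu$. Part (a) shows that one trainable hidden layer of width two removes the obstruction.

In part (c), every neuron already follows the shortcut, and each update reinforces that dependence. Such a network needs a restart or a correction other than reweighting in Eq. (1). Thus the same architecture and data can make suppression either replaceable or necessary, depending on the state of the features when relearning begins.

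## 5 Discussion

The incomparability of suppression and relearning on frozen features does not extend to their reach when features are trained. From a generic non-separating start, a sufficiently wide network can approximate the output of any correction using weights alone. The same fact matters for auditing. Clean examples and weights close to a difficulty rule do not, by themselves, constrain what a network will compute.

Our results do not identify a robust target without annotations, and they do not show that existing weighting heuristics find the constructed schedules. The constants in Theorem 2.1 depend on the path and may be very large. The final head is small, so the guarantees concern predictions rather than calibration. We analyze binary gradient flow and small-step SGD without momentum or weight decay, and the global theorem uses tanh activations. Useful next steps are bounds on schedule length, an analogue for ReLU networks, and a classification of the separating initializations from which recovery is possible.

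## A Analysis of the Weighting Rule

### A.1 Proof of Theorem 2.1: Positive weights reproduce signed updates

For $\phi\in\mathcal U$, compactness of the unit sphere gives $\max_{\|a\|=1}\min_i(H_\phi a)_i<0$. Hence $\mathcal U$ is open, $H_\phi$ has rank $m$, and the probe objective $\sum_i\ell((H_\phi a)_i)$ is coercive with a positive definite Hessian. By the implicit function theorem, $e^{\rm ref}$ is continuously differentiable on $\mathcal U$. So are $R_\phi$, $\Pi_\phi$, and $G_\phi$.

Choose $r>0$ so that the closed $r$-neighborhood $\mathcal N$ of the path lies in $\mathcal U$. We will fix $\Lambda$ before taking $N$ large. Constants may depend on the path, $a_\star$, and $\Lambda$, but not on $N$.

**Step 1: compute the head.** Use Eq. (6) in Eq. (5) for $s\in[0,1]$. Since

$$
H_\phi^\top e^{\rm ref}=0,\qquad H_\phi^\top\Pi_\phi=0,\qquad H_\phi^\top R_\phi=I,
$$

we have $a'=\rho'(Ns)$. Therefore $a(s)=\rho(Ns)/N$ and $a(1)=0$.

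**Step 2: average the feature motion.** While $\|\phi(s)-\bar\phi(s)\|\le r$,

$$
\phi'=F(\phi,s)+\widetilde F(\phi,s,Ns)+O(1/N),
$$

where $F(\phi,s)=G_\phi(\Pi_\phi C(s))$ and

$$
\widetilde F(\phi,s,\tau)=G_\phi\Big(\Lambda e^{\rm ref}(\phi)\rho(\tau)^\top+\Pi_\phi C(s)\{\rho(\tau)\rho(\tau)^\top-I\}\Big).
$$

The function $\widetilde F$ has period one and mean zero in $\tau$. Thus $\Gamma(\phi,s,\tau)=\int_0^\tau\widetilde F(\phi,s,v)\,dv$ is bounded on $\mathcal N$, uniformly in $s$ and $\tau$. Its derivatives in $\phi$ and $s$ are also bounded on each interval where $C$ is continuously differentiable. Because $\phi'=O(1)$,

$$
\frac{d}{ds}\Big\{\phi-\frac1N\Gamma(\phi,s,Ns)\Big\}=F(\phi,s)+O(1/N).
$$

Equation (7) gives $\bar\phi'=F(\bar\phi,s)$. Integrating over the finitely many intervals yields, for a constant $M$,

$$
\|\phi(s)-\bar\phi(s)\|\le\frac MN+M\int_0^s\|\phi(v)-\bar\phi(v)\|\,dv .
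$$

Grönwall's inequality bounds the left side by $Me^M/N$. For large $N$ this is less than $r$, so the estimate holds on all of $[0,1]$.

**Step 3: set the final head.** For $s\in[1,1+1/N]$, use $u=\Lambda e^{\rm ref}(\phi)+R_\phi a_\star$. Then $a'=a_\star$, so the head ends at $a_\star/N$. The features move by $O(N^{-2})$.

**Step 4: recover the schedule.** The entries of $e^{\rm ref}$ are bounded away from zero on $\mathcal N$. In both phases, $u_i$ is therefore a common positive factor times $e_i^{\rm ref}\{1+O(1/\Lambda)\}$. The constant here is independent of both $N$ and $\Lambda$. The current soft errors $e_i=-\ell'(y_if(x_i))$ equal $1/2+O(1/N)$. Set

$$
\omega_i=\frac{u_i/e_i}{\sum_k u_k/e_k},\qquad \frac{dt}{ds}=\sum_k\frac{u_k}{e_k}.
$$

Taking first $\Lambda$ and then $N$ large makes the weights positive and gives Eq. (4). The time change turns Eq. (5) into Eq. (1), with total duration $O(N)$. Record these weights as functions of $t$. By uniqueness of solutions to Eq. (1), the recorded schedule produces the same trajectory. □

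**Proof of Corollary 2.2.** For every $m\times m$ matrix $B$, the value $\mathcal J(H(I+tB))$ is constant for small $t$. Differentiating gives $H^\top\nabla\mathcal J(H)=0$. A gradient flow of duration $T$, rescaled to $[0,1]$, thus satisfies Eq. (7) with $C=-T\nabla\mathcal J(H_{\bar\phi})$. Apply Theorem 2.1. □

### A.2 From schedules to single-example SGD

Fix a schedule on $[0,T]$, with solution $\theta(t)=(a(t),\phi(t))$. Run SGD from $\theta(0)$ with step size $\eta$, drawing the example at step $k$ independently from $\omega(k\eta)$. Stop if the iterate leaves a fixed ball whose interior contains the solution. On this ball, the example gradients are bounded and Lipschitz.

The accumulated sampling error is a martingale with $O(1/\eta)$ increments of size $O(\eta)$. By Doob's inequality, its maximum is $O(\sqrt\eta)$ in probability. The Riemann sums of the drift along $\theta(t)$ converge uniformly to their integrals. The discrete Grönwall inequality then gives $\max_{k\eta\le T}\|\theta_k-\theta(k\eta)\|\to0$ in probability, and the probability of stopping tends to zero. In particular, deterministic example sequences approximate the endpoint to any accuracy.

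## B Proofs of the Main Results

### B.1 Common setup and preliminary results

We use three classical theorems.

- **Ax's theorem** (Ax, 1971, Theorem 3). Suppose analytic germs $z_1,\dots,z_k$ in one variable have no nontrivial rational linear combination that is constant. Then $\mathbb C(z_1,\dots,z_k,e^{z_1},\dots,e^{z_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.
- **The Chow–Rashevskii theorem** (Agrachev & Sachkov, 2004, Chapter 5). Suppose smooth vector fields and their iterated Lie brackets span $\mathbb R^q$ at every point of a connected open set. Then any two points of that set are joined within it by finitely many forward or backward integral curves of those fields.
- **Steinitz's theorem** (Davis, 1954). If the nonnegative combinations of a finite set fill $\mathbb R^m$, the same holds for a subset of at most $2m$ vectors.

Call $\phi$ *generic* if the rows of each $W_l$ are linearly independent over $\mathbb Q$ and none of $W_2,\dots,W_L$ has a zero column. Since $d\ge2$ and all widths are at least two, the remaining parameters form a countable union of linear subspaces of codimension at least two. A segment meets such a subspace only if its endpoints are linearly dependent in the quotient. Hence, for almost every pair of endpoints, the entire segment is generic.

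In the next lemmas, fields are subfields of the meromorphic germs at $s=0$. A dot denotes the derivative in $s$.

**Lemma B.1 (Independent activations along a curve).** *Let $\phi(s)$ be a real analytic curve. Suppose the rows of $\dot W_1(0)$ are independent over $\mathbb Q$, as are the rows of each $W_l(0)$ with $l\ge2$. Let $\mathbb K$ be a finitely generated extension of $\mathbb C$ containing the coordinates of $\phi(s)$. For almost every $x\in\mathbb R^d$, the germs $h_j^l(x;\phi(s))$, over all neurons in layers $1,\dots,L$, are algebraically independent over $\mathbb K$.*

*Proof.* We prove the claim for layers $1,\dots,l$ by induction on $l$, simultaneously for all such fields. The case $l=0$ is empty. Put $D=m_1+\dots+m_l$, and let $\kappa\ge1$ be the transcendence degree of $\mathbb K$ over $\mathbb C$. Suppose the set $\mathcal B$ of inputs whose $D$ activations are dependent over $\mathbb K$ is not null.

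We choose $x^{(1)},\dots,x^{(\kappa)}\in\mathcal B$ successively. Let $\mathbb K_0=\mathbb K$, and obtain $\mathbb K_k$ by adjoining the $D$ activations of $x^{(k)}$ to $\mathbb K_{k-1}$. We impose two conditions on $x^{(k)}$.

1. Its activations in layers below $l$ are algebraically independent over $\mathbb K_{k-1}$.
2. For every nonzero $r\in\mathbb Q^{m_1}$, the number $r^\top\{\dot W_1(0)x^{(k)}+\dot b_1(0)\}$ lies outside the rational span of the derivatives at zero of the earlier inputs' preactivations.

The first condition excludes a null set by induction. The second excludes countably many hyperplanes, because $r^\top\dot W_1(0)\ne0$. The choices are therefore possible.

No nontrivial rational combination of the $\kappa D$ preactivations is constant. Suppose otherwise. Let $x^{(k)}$ be the last input involved, let $l'$ be its highest layer involved, and let $r\ne0$ be the coefficient vector of that layer. If $l'=1$, differentiation at zero contradicts condition 2. If $l'\ge2$, the relation is an affine equation over $\mathbb K_{k-1}$ in the activations of $x^{(k)}$ below layer $l'$. The coefficient of $h^{l'-1}$ is $r^\top W_{l'}(s)\ne0$, which contradicts condition 1.

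The field $\mathbb K_\kappa$ contains each of these preactivations $p$, together with $e^{2p}=(1+\tanh p)/(1-\tanh p)$. By Ax's theorem, its transcendence degree is at least $\kappa D+1$. But each $x^{(k)}$ belongs to $\mathcal B$ and adds at most $D-1$ to the transcendence degree. The total is at most $\kappa+\kappa(D-1)=\kappa D$, a contradiction. □

Write $\partial_\xi$ for the parameter derivative in a direction $\xi=(\widetilde W_l,\widetilde b_l)_{l\le L}$. The chain rule gives $\partial_\xi h^0=0$ and

$$
\partial_\xi p^l=\widetilde W_lh^{l-1}+\widetilde b_l+W_l\,\partial_\xi h^{l-1},\qquad \partial_\xi h_j^l=\{1-(h_j^l)^2\}\,\partial_\xi p_j^l. \tag{9}
$$

**Lemma B.2 (One input constrains every layer).** *Suppose the entries of $x$, $\phi$, $\xi$, and an $m\times m$ matrix $B$ lie in a field $\mathbb K$ over which the activations of $x$ are algebraically independent. Suppose $W_2,\dots,W_L$ have no zero column. If $\partial_\xi h^L=Bh^L$, then*

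$$
\widetilde W_l=0,\quad \widetilde b_l=0\quad(l\ge2),\qquad \widetilde W_1x+\widetilde b_1=0 .
$$

*Proof.* Treat the activations as independent variables. By Eq. (9), $\partial_\xi p^l$ is a polynomial over $\mathbb K$ in the activations below layer $l$. Comparing the coefficients of $(h_j^L)^2$ in the assumed identity gives $\partial_\xi p^L=0$.

Suppose $\partial_\xi p^l=0$ with $l\ge2$. The coefficient of $(h_k^{l-1})^2$ in this identity is $-(W_l)_{\cdot k}\,\partial_\xi p_k^{l-1}$. The column is nonzero, so $\partial_\xi p^{l-1}=0$. What remains is $\widetilde W_lh^{l-1}+\widetilde b_l=0$, which forces both coefficients to vanish. Descending to layer one proves the lemma. □

**Consequences at a fixed parameter.** Let $\phi$ be generic. Apply Lemma B.1 to the curve that replaces $W_1$ by $sW_1$, with $\mathbb K=\mathbb C(s)$. For almost every $x$, the activations of the input $sx$ at $\phi$ are independent over $\mathbb C(s)$. This gives two facts.

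- **(F1)** The coordinates of $h_\phi$ are linearly independent functions on $\mathbb R^d$.
- **(F2)** For every real $\xi\ne0$, some coordinate of $\partial_\xi h_\phi$ lies outside their linear span.

For (F2), suppose $\partial_\xi h_\phi=Bh_\phi$ with $B$ constant. Lemma B.2 makes the upper layers of $\xi$ vanish and gives $s\widetilde W_1x+\widetilde b_1=0$ for almost every $x$. Thus $\xi=0$.

**Admissible vector fields.** For a set $I$ of $m+1$ training indices and $w\in\mathbb R^m$, define $V_{I,w}$ by

$$
\langle V_{I,w}(\phi),\xi\rangle=\det\big[\,h_\phi(x_i)^\top\ \ \ w^\top\partial_\xi h_\phi(x_i)\,\big]_{i\in I}. \tag{10}
$$

These fields are analytic in the parameters and inputs, and they do not involve the labels. Expanding along the last column gives

$$
V_{I,w}=\sum_{i\in I}\alpha_i\nabla_\phi\{w^\top h_\phi(x_i)\},
$$

where the cofactors satisfy $\sum_{i\in I}\alpha_ih_\phi(x_i)=0$. Let $C$ have rows $y_i\alpha_iw^\top$ for $i\in I$ and zero rows elsewhere. Then $V_{I,w}=G_\phi(C)$ and $H_\phi^\top C=0$. Every finite concatenation of forward or backward integral curves within $\mathcal U$ is therefore admissible, after rescaling time.

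Call $\phi$ *regular* if these fields and their iterated brackets span $\mathbb R^q$ at $\phi$. Regularity is an open condition jointly in $\phi$ and the inputs, and it is preserved when inputs are added.

**Lemma B.3 (Brackets span the parameter space).** *Every generic $\phi$ is regular for almost every choice of $d+m+2$ inputs.*

*Proof.* **Step 1: choose a trajectory.** Let $I_0=\{1,\dots,m+1\}$. For nonzero $r\in\mathbb Q^{m_1}$, let $\xi_r$ be the direction that changes only the first column of $W_1$, by $r$. Linearly independent functions have an invertible evaluation matrix at suitable points. Hence (F1) and (F2) show that $\langle V_{I_0,w}(\phi),\xi_r\rangle$ is a nonzero analytic function of $(x_1,\dots,x_{m+1},w)$.

For almost every choice of these variables, all of these countably many quantities are nonzero, and $h_\phi(x_1),\dots,h_\phi(x_m)$ form a basis. Fix such a choice. Let $\Psi_s$ be the local analytic flow of $V=V_{I_0,w}$. The curve $\phi(s)=\Psi_s(\phi)$ satisfies the hypotheses of Lemma B.1.

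**Step 2: choose the remaining inputs.** Let $\mathbb K$ be generated over $\mathbb C$ by the coordinates of $\phi(s)$, the entries of the Jacobian $D\Psi_s(\phi)$, and the activations of $x_1,\dots,x_m$ along the curve. This field does not depend on the remaining $d+1$ inputs. For almost every choice of those inputs, they are affinely independent, and each has activations that are algebraically independent over $\mathbb K$.

**Step 3: exclude an orthogonal direction.** Suppose $\xi\in\mathbb R^q$ is orthogonal at $\phi$ to all the fields and their brackets. Put $\xi(s)=\{D\Psi_s(\phi)\}^{-\top}\xi\in\mathbb K^q$. For any field $V'$ in the family and every $k\ge0$,

$$
\frac{d^k}{ds^k}\bigg|_{s=0}\langle\xi(s),V'(\phi(s))\rangle=\langle\xi,(\operatorname{ad}_V^kV')(\phi)\rangle=0,
$$

where $\operatorname{ad}_VV'=[V,V']$. By analyticity, $\langle\xi(s),V'(\phi(s))\rangle$ vanishes identically.

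Define the matrix $B(s)$ by

$$
\partial_{\xi(s)}h_{\phi(s)}(x_i)=B(s)\,h_{\phi(s)}(x_i),\qquad i=1,\dots,m. \tag{11}
$$

Its entries lie in $\mathbb K$. For each remaining input $x_i$, the determinant in Eq. (10) vanishes along the curve for $I=\{1,\dots,m,i\}$ and every $w$. Since the first $m$ feature vectors form a basis, Eq. (11) also holds for $x_i$.

Lemma B.2 now shows that all layers of $\xi(s)$ above the first vanish. It also gives $\widetilde W_1(s)x_i+\widetilde b_1(s)=0$ at $d+1$ affinely independent inputs. Hence $\xi(s)=0$, so $\xi=0$ and $\phi$ is regular. The set of input choices giving regularity is open, and Fubini's theorem shows that it has full measure. □

### B.2 Proof of Theorem 3.1: Reach of representation relearning

**Step 1: almost every segment is regular.** Since $n\ge2(d+m+2)$, the inputs contain two disjoint blocks of the size used in Lemma B.3. Fix a segment consisting of generic parameters.

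For almost every first block, some $q$ fields or brackets from that block have a nonzero determinant at one endpoint. This determinant is analytic along the line through the segment, so it has finitely many zeros on the segment. For almost every second block, Lemma B.3 makes each of those points regular as well.

The inputs and endpoints for which the whole segment is regular form an open set. Fubini's theorem therefore applies. For almost every choice of inputs, almost every segment lies in the open set $\mathcal R$ of regular parameters. In particular, $\mathcal R$ has full measure.

From now on, fix such inputs, assume that every $d+1$ of them are affinely independent, and take $\phi_0\in\mathcal R$. These requirements exclude a null set that does not depend on the labels.

**Step 2: reach the whole component.** Let $\mathcal U_0$ be the component of $\mathcal U$ containing $\phi_0$. We claim that $\mathcal U_0\cap\mathcal R$ is connected.

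Join two of its points by a polygonal path in $\mathcal U_0$. Perturb all vertices independently and uniformly in sufficiently small balls. The path stays in $\mathcal U_0$, and almost surely each segment lies in $\mathcal R$. The original endpoints can be reattached inside small balls contained in $\mathcal U_0\cap\mathcal R$. This proves the claim.

Choose a point of $\mathcal U_0\cap\mathcal R$ within $\varepsilon/2$ of $\phi_\star$. The Chow–Rashevskii theorem joins $\phi_0$ to this point by an admissible path. Theorem 2.1 then proves (a).

**Step 3: connect first layers while the upper layers are fixed.** Assume the conditions of (b). Write $\phi=(A,\chi)$, where $A$ is the first affine map and $\chi$ contains the remaining parameters. Then $h_\phi(x)=\psi_\chi(Ax)$.

Let $\mathcal X$ be the set of $\chi$ for which the coordinates of $\psi_\chi$ are linearly independent functions. Membership in $\mathcal U$ requires $\chi\in\mathcal X$. We show that the fiber $\mathcal U_\chi=\{A:(A,\chi)\in\mathcal U\}$ is nonempty and connected for every $\chi\in\mathcal X$.

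Choose $z_1,\dots,z_m\in\mathbb R^{m_1}$ whose images under $\psi_\chi$ form a basis. For a collection $S$ of $m$ disjoint pairs of oppositely labeled examples, let $\mathcal A_S$ consist of the affine maps sending both members of pair $k$ to $z_k$. This is a nonempty affine space. It lies in $\mathcal U_\chi$, because the signed features then contain a basis and its negative.

Now take $A\in\mathcal U_\chi$. By the separating hyperplane theorem, Eq. (2) is equivalent to the nonnegative combinations of the signed features filling $\mathbb R^m$. Steinitz's theorem gives a set $S_A$ of at most $2m$ examples with this property. The affine space $\mathcal B_A$ of maps agreeing with $A$ on $S_A$ thus lies in $\mathcal U_\chi$.

Given $A,A'\in\mathcal U_\chi$, choose $S$ disjoint from $S_A\cup S_{A'}$. This is possible because each class has at least $5m$ examples. An affine map can take arbitrary values on any $4m\le d+1$ of the inputs, so $\mathcal A_S$ meets both $\mathcal B_A$ and $\mathcal B_{A'}$. These three affine spaces connect $A$ to $A'$ within the fiber.

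**Step 4: connect the upper layers.** If $L=1$, Step 3 already proves (b). Otherwise, $\mathcal X$ is open, and by (F1) it contains the upper layers of every generic parameter. Almost every segment therefore lies in $\mathcal X$, so $\mathcal X$ is connected.

Suppose $\mathcal U$ were a disjoint union of two nonempty open sets. Each connected fiber would lie in one of them. Their projections would then partition $\mathcal X$ into two nonempty open sets, a contradiction. This proves (b).

**Step 5: embed the target in non-separating features.** Let $g$ be as in (c), with a positive margin on example $i_+$ and a negative margin on example $i_-$. Use $m_l-1$ neurons in each layer $l<L$ to compute its hidden layers, and make the first final feature equal to $\tanh g$.

The spare neuron in each lower layer lets us compute $U(x)=\tanh^{\circ(L-1)}(r(x))$ for any affine function $r$. When $L=1$, set $U=r$. Take the other final features to be

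$$
h_j(x)=\tanh(jU(x)),\qquad j=2,\dots,m.
$$

The functions $u\mapsto\tanh(ju)$ are linearly independent on every interval. Indeed, in any nontrivial combination, the term with largest $j$ has a pole at $\mathrm i\pi/(2j)$ that the others lack. We can therefore choose $u_2,\dots,u_m$ in the range of $\tanh^{\circ(L-1)}$ so that the matrix $[\tanh(ju_k)]_{j,k=2}^m$ is invertible.

Choose $m-1$ disjoint oppositely labeled pairs, indexed by $k=2,\dots,m$, that avoid $i_\pm$. Select $r$ so that $U=0$ on $i_\pm$ and $U=u_k$ on pair $k$. These are $2m$ conditions at affinely independent inputs, so such an $r$ exists. Call the resulting parameter $\phi_\star$.

Suppose $H_{\phi_\star}a\ge0$ entrywise. On $i_\pm$, only the first feature is nonzero, and its signed values have opposite signs. Hence $a_1=0$. Each pair then gives $\sum_{j\ge2}a_j\tanh(ju_k)=0$, so $a=0$. Thus $\phi_\star\in\mathcal U$.

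Apply (a) and (b) with $a_\star=(1,0,\dots,0)$. As $\varepsilon\to0$, the normalized score $f/\|a\|$ converges to $\tanh g$ uniformly on compact sets. This proves (c). □

### B.3 Proof of Corollary 3.2: Any classifier from a fixed training set

The assumptions match Theorem 3.1 with $m=2$. There are countably many widths $m_1$, so one null set of inputs covers all of them.

Since $Q$ has a density, inner regularity gives disjoint compact sets $K_\pm\subseteq\{c=\pm1\}$ that avoid the training inputs and have total probability at least $1-\varepsilon$. On $K_+\cup K_-\cup\{x_1,x_2\}$, consider the continuous function equal to $c$ on $K_\pm$, to $y_1$ at $x_1$, and to $-y_2$ at $x_2$.

One-hidden-layer tanh networks are uniformly dense in the continuous functions on any compact subset of $\mathbb R^d$ (Cybenko, 1989). Choose such a network $g$ with error at most $1/2$. Its training margins take both signs, and it agrees in sign with $c$ on $K_+\cup K_-$. Whenever $m_1$ exceeds its width, Step 5 shows that $\mathcal U$ is nonempty, and Theorem 3.1(c) gives the required schedule.

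For the last assertion, take $Q$ to be the average of the $J$ group distributions, and take $c$ to have WGA arbitrarily close to the supremum. Disagreement at most $\varepsilon/J$ under $Q$ changes each group accuracy by at most $\varepsilon$. □

### B.4 Proof of Theorem 4.1: Three outcomes on one training set

**Step 1: random features do not separate.** Let $P$ project onto the row space of the initial $W_1$. This space is uniformly distributed, so

$$
\mathbb E\|P(\mu+\nu)\|^2=\frac{m_1(\gamma^2+d^{2/3})}{d}\longrightarrow0 .
$$

The initial features depend on $X$ only through $PX$. Under the training distribution, the Bayes error based on $PX$ is $\Phi(-\|P(\mu+\nu)\|)$. This exceeds $1/3$ with probability tending to one.

Almost surely $\phi_0$ is generic. By (F1) and analyticity, $a^\top h_{\phi_0}$ is nonzero almost everywhere for each $a\ne0$. Every nonzero head therefore has a negative margin with probability at least $1/3$. The Vapnik–Chervonenkis uniform law of large numbers, applied to halfspaces in the fixed dimension $m$, gives $\phi_0\in\mathcal U$ with probability tending to one.

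The dimension and class-count conditions of Theorem 3.1 also hold with probability tending to one. So does the requirement that $g(x)=\mu^\top x$ have margins of both signs. Given the labels, the inputs and initialization have a joint density, so the theorem's exceptional set has probability zero. Apply Theorem 3.1(c) on a compact subset of $\{g\ne0\}$ with probability at least $1-\varepsilon$ in every group. This proves (a).

**Step 2: head relearning follows the shortcut.** Put $v=\nu-\mu$ and $T_i=y_ix_i=\mu+\nu+\zeta_i$, where the $\zeta_i$ are independent standard Gaussian vectors. Gaussian tail bounds and a union bound give, with probability tending to one,

$$
\max_i|(\nu\pm\mu)^\top\zeta_i|=O(d^{1/3}\sqrt{\log d}),\qquad \max_{i\ne k}|\zeta_i^\top\zeta_k|=O(\sqrt{d\log d}).
$$

Both are $o(\|\nu\|^2)$. Consequently,

$$
v^\top T_i>0,\qquad T_i^\top T_k\ge1\qquad\text{for all }i,k. \tag{12}
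$$

The second condition is a form of orthogonal separability (Phuong & Lampert, 2021).

The positive minority group is distributed as $\zeta-v$, and the negative minority group as $\zeta+v$. If $f$ is nondecreasing along $v$, the events $f(\zeta-v)>0$ and $f(\zeta+v)\le0$ are disjoint. The two accuracies then sum to at most one. By Eq. (12), this applies to every affine score whose slope is a nonnegative combination of the $T_i$, proving (b).

**Step 3: committed features remain committed.** Consider the open set of parameters satisfying

$$
W_1v>0,\qquad W_l>0\ \ (l\ge2),\qquad y_ih_j^l(x_i)>m_l^{-1/2}\ \ \text{for all }i,j\text{ and }l\ge1, \tag{13}
$$

with inequalities read entrywise. It is nonempty. Take zero biases, make every row of $W_1$ a large multiple of $v^\top$, and make all other weights large and positive.

Fix any schedule, and put $u_i=-\omega_i\ell'(y_if(x_i))\ge0$. Dots now denote derivatives in training time. While Eq. (13) holds, $\dot a=H_\phi^\top u\ge0$, so $a\ge0$. All backpropagated vectors $\beta_i^l=\partial f(x_i)/\partial p^l$ are then nonnegative, and

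$$
\dot W_1v=\sum_iu_i\beta_i^1\,T_i^\top v\ge0,\qquad \dot W_l=\sum_iu_i\beta_i^l\{y_ih^{l-1}(x_i)\}^\top\ge0\quad(l\ge2).
$$

For each training example $k$,

$$
y_k\dot p^l(x_k)=\sum_iu_i\beta_i^l\,y_iy_k\big\{h^{l-1}(x_i)^\top h^{l-1}(x_k)+1\big\}+W_l\,y_k\dot h^{l-1}(x_k).
$$

Each summand is nonnegative, by Eq. (12) when $l=1$ and by Eq. (13) when $l\ge2$. The last term vanishes for $l=1$. Induction over the layers gives $y_k\dot h^l(x_k)\ge0$.

Every quantity on the left of an inequality in Eq. (13) is thus nondecreasing while those inequalities hold. The trajectory can never reach the boundary of this set. Since $W_1v$, the upper weights, and the head remain nonnegative, the score is nondecreasing along $v$ at all times. Step 2 gives WGA at most $1/2$, proving (c). □
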